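# A Short Proof for Safe Adaptive Importance Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe adaptive importance sampling, due to Stich, Raj and Jaggi, chooses the sampling distribution with the best worst-case guarantee under given lower and upper bounds on the gradient. Their main theorem describes this distribution and computes it in time $O(n\log n)$. Its proof uses Sion's minimax theorem, the KKT conditions of a fractional program, and an analysis of a two-pointer sweep. In this paper we prove the full theorem by summing one scalar inequality over the coordinates. The argument (i) needs no minimax theorem, multipliers or derivatives, (ii) reduces the computation to a binary search for the root of a piecewise linear function, and (iii) covers zero and infinite bounds. Uniqueness of the optimal sampling and the minimax identity follow at once.

## 1 Introduction

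Coordinate descent (CD) and stochastic gradient descent work with one random coordinate or data point at a time, and their speed depends on how it is drawn. A *fixed* distribution can be built from smoothness constants [10]. *Gradient-based* distributions have better guarantees [15], but need information that is too expensive to obtain in every step. One remedy is to learn the distribution from the gradients seen so far [3].

Stich, Raj and Jaggi [13] instead keep an interval for the magnitude of each gradient entry and optimize against the worst gradient in the resulting box. They show that this *safe sampling* is never worse than the fixed one [13, Theorem 3.2]. Their main theorem gives its structure and the cost of computing it [13, Theorem 3.4].

Their proof, the only one we know of, has three stages. First, a change of variables and a quasi-concavity check allow minimum and maximum to be exchanged by Sion's theorem [12]. Next, the remaining ratio of norms is studied through a KKT system with $2n$ multipliers. Finally, an algorithm fixes coordinates one by one from two sorted lists, and its updates are shown to preserve all earlier decisions.

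The optimal sampling is obtained by clipping a vector to the box. Solutions of this kind are familiar from robust hypothesis testing [6, 7], where they can also be certified by showing that they attain an explicit bound [4]. Searching the breakpoints of a piecewise linear function is the standard method for the continuous quadratic knapsack problem, either by sorting [5] or by median selection [2, 8]. The related problem of minimizing a variance over a box also has a linear-time algorithm [14]. We borrow the approach of direct verification and the breakpoint search from this literature. The sampling problem and the form of its solution are due to [13].

**Our contributions.** We observe that a single inequality does the work of all three stages. Its left side controls the worst case of the sampling, and its right side is a piecewise linear function of one scalar. Specifically, we

1. prove Theorems 3.2 and 3.4 of [13] without using any outside result (Sections 2 and 3);
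2. obtain uniqueness and the exchange of minimum and maximum as consequences (Section 3.2);
3. note that median selection lowers the cost to $O(n)$ (Appendix A).

**Notation.** Fix $L_1,\dots,L_n>0$. We write $s_i:=\sqrt{L_i}$, $\operatorname{Tr}[\mathbf L]:=\sum_i L_i$ and $L_{\min}:=\min_i L_i$. For $x\ge 0$, the quantity $\|\sqrt{\mathbf L}x\|_1$ of [13] is thus $\langle s,x\rangle$. The norm $\|\cdot\|$ is Euclidean, $t_+:=\max\{t,0\}$, and $\Delta^n$ is the set of probability vectors in $\mathbb R^n$. Running times count arithmetic operations and comparisons. We drop the iteration index used in [13].

## 2 Optimal Sampling with Full Information

In this section we recall the objective and its minimizer for a known gradient. For $q\in\Delta^n$ and $x\in\mathbb R^n_{\ge0}$, let

$$
V(q,x):=\sum_{i:\,x_i>0}\frac{L_ix_i^2}{q_i},
$$

with value $\infty$ if $q_i=0<x_i$ for some $i$.

For motivation, suppose that $x$ lists the absolute gradient entries of a function with coordinate-wise smoothness constants $L_i$. A CD step that draws $i\sim q$ and uses stepsize $\alpha/q_i$ decreases the function by at least $\alpha\|x\|^2-\frac{\alpha^2}{2}V(q,x)$ in expectation [13, Section 2.1]. One therefore wants $V(q,x)/\|x\|^2$ to be small. The fixed sampling $p^{\mathbf L}_i:=L_i/\operatorname{Tr}[\mathbf L]$ gives

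$$
V(p^{\mathbf L},x)=\operatorname{Tr}[\mathbf L]\,\|x\|^2 . \tag{1}
$$

The best choice for a known vector is the classical Neyman allocation [11]; see also [13, Lemma 2.4].

**Lemma 2.1.** *Let $c\in\mathbb R^n_{\ge0}$ be nonzero and put $p_i:=s_ic_i/\langle s,c\rangle$. Then $V(q,c)\ge\langle s,c\rangle^2$ for all $q\in\Delta^n$, with equality exactly for $q=p$.*

*Proof.* If $q_i=0<c_i$ for some $i$, then $V(q,c)=\infty$ and $q\ne p$. Otherwise the support of $q$ contains that of $p$. Summing over the support of $q$,

$$
\frac{V(q,c)}{\langle s,c\rangle^2}=\sum_i\frac{p_i^2}{q_i}=1+\sum_i\frac{(p_i-q_i)^2}{q_i}. \qquad\square
$$

## 3 Safe Sampling with Limited Information

We now turn to a gradient that is only known to lie in a box.

### 3.1 The Min-Max Formulation

Let $0\le\ell_i\le u_i\le\infty$ with $\ell_i$ finite, and let $C:=\{x\in\mathbb R^n:\ell\le x\le u\}$. We assume $u\ne0$, since otherwise $C=\{0\}$ and the ratio below is undefined. The problem posed in [13] is

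$$
v:=\inf_{q\in\Delta^n}W(q),\qquad W(q):=\sup_{x\in C\setminus\{0\}}\frac{V(q,x)}{\|x\|^2}. \tag{2}
$$

A pair $(p,c)$ is a *solution* if $p$ attains the infimum and $c$ attains the supremum in $W(p)$. Theorem 3.2 will show that a solution always exists.

### 3.2 The Safe Sampling and its Properties

The comparison with fixed sampling is immediate. We follow the argument of [13], omitting its appeal to the minimax theorem.

**Theorem 3.1** ([13, Theorem 3.2]). *If $(p,c)$ is a solution of (2), then $L_{\min}\le v\le\operatorname{Tr}[\mathbf L]$, and*

*(i) $W(p)\le W(q)$ for all $q\in\Delta^n$;*

*(ii) $V(p,x)\le\operatorname{Tr}[\mathbf L]\,\|x\|^2$ for all $x\in C$.*

*Proof.* Claim (i) is part of the definition of a solution. Taking $q=p^{\mathbf L}$ and using (1) gives $v=W(p)\le\operatorname{Tr}[\mathbf L]$, and hence (ii). By Lemma 2.1 and $c\ge0$,

$$
v\|c\|^2=V(p,c)\ge\langle s,c\rangle^2\ge\sum_iL_ic_i^2\ge L_{\min}\|c\|^2. \qquad\square
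$$

For the main theorem, let $c(m)\in C$ denote the vector $ms$ clipped to the box, where $m>0$:

$$
c_i(m):=\begin{cases}u_i&\text{if } u_i\le ms_i,\\ \ell_i&\text{if } \ell_i\ge ms_i,\\ ms_i&\text{otherwise.}\end{cases} \tag{3}
$$

Because $ms_i>0$, we have $c_i(m)=0$ only if $u_i=0$. In particular, $c(m)\ne0$.

**Theorem 3.2** ([13, Theorem 3.4], with uniqueness added). *For a nonzero $c\in C$, put $p_i:=s_ic_i/\langle s,c\rangle$ and $m:=\|c\|^2/\langle s,c\rangle$. If $c=c(m)$, then $(p,c)$ is a solution of (2), the value is $v=\langle s,c\rangle^2/\|c\|^2$, and $p$ is the only minimizer of $W$. Such a vector $c$ always exists, and $(p,c,v)$ can be computed in time $O(n\log n)$.*

*Proof, Part I: Optimality.* Let $x\in C$. Coordinates with $u_i=0$ have $x_i=c_i=0$, and we leave them out of the sums. For all others, $c_i>0$ and

$$
(ms_i-c_i)(x_i^2-c_i^2)\le0. \tag{4}
$$

Indeed, by (3) the first factor is positive only if $c_i=u_i\ge x_i$, and negative only if $c_i=\ell_i\le x_i$. Dividing (4) by $c_i$ and summing gives

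$$
m\sum_i\frac{s_ix_i^2}{c_i}-\|x\|^2\;\le\;m\langle s,c\rangle-\|c\|^2. \tag{5}
$$

The right side is zero by the definition of $m$. Hence

$$
V(p,x)=\langle s,c\rangle\sum_i\frac{s_ix_i^2}{c_i}\le\frac{\langle s,c\rangle}{m}\|x\|^2=\frac{\langle s,c\rangle^2}{\|c\|^2}\|x\|^2 .
$$

Together with Lemma 2.1, this shows that for every $q\in\Delta^n$,

$$
W(p)\le\frac{\langle s,c\rangle^2}{\|c\|^2}\le\frac{V(q,c)}{\|c\|^2}\le W(q).
$$

The middle inequality is strict for $q\ne p$, so $p$ is the unique minimizer. For $q=p$ the two ends agree. Thus $c$ attains $W(p)$, and $v$ has the stated value.

*Part II: Existence and computation.* It suffices to find $m>0$ for which the right side of (5) vanishes at $c=c(m)$, since $c(m)$ then satisfies the hypothesis. Call this right side $g(m)$. It equals $\sum_i c_i(m)\,(ms_i-c_i(m))$, and only clipped coordinates contribute, so

$$
g(m)=\sum_{i:\,u_i<\infty}u_i\,(ms_i-u_i)_+\;-\;\sum_i\ell_i\,(\ell_i-ms_i)_+ . \tag{6}
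$$

Let $T$ consist of the positive finite numbers among the $\ell_i/s_i$ and $u_i/s_i$, together with $1$ so that $T$ is nonempty. The function $g$ is affine on each closed interval between consecutive points of $T$. The first sum in (6) vanishes at $\min T$ and the second vanishes at $\max T$. Therefore

$$
g(\min T)\le0\le g(\max T).
$$

Sort $T$ and bisect the sorted list, keeping endpoints $a\le b$ with $g(a)\le0\le g(b)$, until no point of $T$ lies strictly between them. Then $g$ is affine on $[a,b]$, and linear interpolation gives an exact root $m\ge a>0$ (Algorithm 1).

Since $|T|\le2n+1$, sorting costs $O(n\log n)$. The search evaluates $g$ at $O(\log n)$ points, at cost $O(n)$ each. Forming $c$, $p$ and $v$ costs $O(n)$. $\square$

> **Algorithm 1** Safe Sampling by Binary Search
>
> 1. **Input:** $\ell,u,s$. Sort $T$ and set $a:=\min T$, $b:=\max T$.
> 2. **While** $T\cap(a,b)\neq\emptyset$: take a middle element $t$ of this set. Set $a:=t$ if $g(t)\le0$, and $b:=t$ otherwise.
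> 3. Set $m:=a$ if $g(a)=0$, and $m:=\dfrac{a\,g(b)-b\,g(a)}{g(b)-g(a)}$ otherwise.
> 4. **Return** $c:=c(m)$, $\;p:=(s_ic_i/\langle s,c\rangle)_i$ and $v:=\langle s,c\rangle/m$.

**Example 3.3.** Let $L_1=L_2=L_3=1$, $\ell=(0,1,4)$ and $u=(1,5,6)$. On $[1,4]$ we have $g(m)=(m-1)-4(4-m)$, with root $m=17/5$. Thus $c=(1,\frac{17}{5},4)$, $p=\frac1{42}(5,17,20)$ and $v=\frac{42}{17}$. Uniform sampling has value $3$.

**A geometric interpretation.** The point $c(m)$ is the Euclidean projection of $ms$ onto $C$. Inequality (4) is the usual projection inequality $(ms_i-c_i)(x_i-c_i)\le0$, multiplied by $x_i+c_i$. Because $C$ is a box, it holds in each coordinate separately, which is what permits the weights $1/c_i$ in (5). The equation $g(m)=0$ says that the residual $ms-c(m)$ is orthogonal to $c(m)$.

**The minimax identity.** The proof in [13] starts by exchanging minimum and maximum [13, Lemma B.1]. Here the exchange is a consequence. For $(p,c)$ as in Theorem 3.2 and any nonzero $x\in C$, Lemma 2.1 gives

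$$
\min_{q\in\Delta^n}\frac{V(q,x)}{\|x\|^2}=\frac{\langle s,x\rangle^2}{\|x\|^2}\le\frac{V(p,x)}{\|x\|^2}\le v,
$$

with equality throughout at $x=c$. The maximum of the left side over $C\setminus\{0\}$ is therefore $v$.

## 4 Conclusion

We have derived the main theorem of [13] from inequality (5). Its left side bounds the performance of the sampling against every gradient in the box, which replaces both the minimax theorem and the KKT analysis. Its right side is the piecewise linear function (6), so the correctness of the algorithm rests on a sign change alone. The same argument applies to the uninformative bounds $\ell=0$, $u=\infty$ used to initialize the experiments in [13], where Algorithm 1 returns the fixed sampling $p^{\mathbf L}$.

## Appendix

### A Safe Sampling in Linear Time

Formula (6) also lets us avoid sorting, by the standard prune-and-search technique [2, 9]. This refinement is not needed for the proofs above. It uses one outside result: the $k$-th smallest of $N$ numbers can be found in worst-case time $O(N)$ [1].

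**Theorem A.1.** *A solution as in Theorem 3.2 can be computed in time $O(n)$.*

*Proof.* Each of the at most $2n$ terms in (6) is affine on either side of its breakpoint, $u_i/s_i$ or $\ell_i/s_i$. Start with $a=\min T$ and $b=\max T$, so that $g(a)\le0\le g(b)$. Keep a list of the terms whose breakpoints lie in $(a,b)$. The other terms are affine on $[a,b]$, and we store their signed sum as one slope and one intercept. This setup costs $O(n)$.

While the list has $N\ge1$ entries, select its $\lceil N/2\rceil$-th smallest breakpoint $t$, counting multiplicities, and evaluate $g(t)$. Set $a:=t$ if $g(t)\le0$, and $b:=t$ otherwise. Then move every listed term whose breakpoint is no longer in $(a,b)$ into the stored sum.

Such a round costs $O(N)$, preserves $g(a)\le0\le g(b)$, and removes at least $N/2$ entries. All rounds together therefore cost $O(n)$. Once the list is empty, $g$ is affine on $[a,b]$, and lines 3 and 4 of Algorithm 1 finish in time $O(n)$. $\square$
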